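# Unbounded Optimal States in Convex State Constrained Control of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela's multiplier rule for convex state constrained problems admits discontinuous states. We show that for the heat equation with $L_2$ controls and one lower bound on the state this generality is needed even at the minimizer. For Neumann boundary control in three dimensions we construct problems whose bound is a quadratic polynomial and whose multiplier is a Dirac measure. In one of them the control acts on a fixed countable union of discs, and the optimal state is discontinuous. In another each disc acts during one time interval, and the optimal state is unbounded.

For time independent control regions and continuous bounds we determine the extent of this effect. In three dimensions optimal states always belong to $L_8$, and the exponent $8$ is sharp. In two and three dimensions we characterize the regions for which all optimal states are bounded.

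**AMS MSC 2020:** 49K20, 49N60, 31C15

**Keywords:** optimal control, state constraints, heat equation, unbounded states

## 1 Introduction

The classical multiplier theory for pointwise state constraints needs continuous states. For parabolic equations in two or three dimensions this is usually enforced by bounds on the control (cf. e.g. [3], and [4] for recent work with measurable control regions). Schiela [12] removed this requirement for convex problems. His multipliers are measures that extend to the space $\tilde Y$ of sums of continuous functions and states.

One may hope to improve this result by showing that the *optimal* state is continuous, so that the complementarity condition needs no extension. Indeed, for distributed control, minimizers and multipliers are more regular than the general theory predicts, provided that the bound is suitably regular or compatible with the equation (cf. [5] for elliptic and [8] for parabolic problems).

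In this work we show that such an improvement is impossible in general, and we determine what remains of it. We consider the heat equation on a smooth domain with Neumann boundary conditions, a quadratic cost, and one continuous lower bound that lies strictly below the initial value. There are three results.

- For boundary control in three dimensions a polynomial bound can produce a discontinuous optimal state. If the control region may depend on time, it can produce an unbounded one (Theorem 6.1).
- For time independent control regions in three dimensions, optimal states lie in $L_8$, but in general in no $L_q$ with $q>8$ (Theorem 4.1). For arbitrary $L_2$ boundary controls the threshold is $5$.
- For time independent regions in two and three dimensions, an explicit inequality is necessary and sufficient for all optimal states to be bounded, and also for all of them to be continuous (Theorem 5.1). In three dimensions power cusps of every order violate it.

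We know of no earlier example of an unbounded optimal state in this setting.

Several tools come from potential theory. The optimal state is, up to a continuous function, a weighted parabolic potential of Havin–Maz'ya type (cf. [1, 2] for Riesz kernels). We use the nearest point argument from the Evans–Vasilesco continuity principle [11] and Hedberg's way of balancing two pointwise bounds [2]. Quantities similar to our function $H$ occur in the work of Cascante, Ortega and Verbitsky [6] on two weight trace inequalities. Sequences of small sets are familiar from the construction of irregular boundary points [11]. Here the additional difficulty is to make the resulting singular potential touch a polynomial from above.

## 2 A Parabolic Optimal Control Problem

We study the problem

$$
\begin{aligned}
\min_{u\in U}\ j(u)&=\tfrac{\alpha}{2}\|y-y_d\|_{L_2(Q)}^2+\tfrac12\|u\|_U^2\\
\text{s.t.}\quad &\partial_t y-\Delta y=u\sigma,\quad \partial_n y=0,\quad y(0)=0,\qquad \underline y\le y\ \text{ a.e. in } Q.
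\end{aligned}
\tag{1}
$$

The measure $\sigma$ describes where the control acts. Surface measure on a set $\omega\subset\Gamma$ gives Neumann boundary control, $\partial_ny=\chi_\omega u$. Lebesgue measure on $\omega\subset\Omega$ gives distributed control.

**Assumption 2.1.** The following is assumed throughout.

(i) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with smooth boundary $\Gamma$, and $Q=\overline\Omega\times[0,T]$.

(ii) $\sigma\neq0$ is a positive Borel measure on $\overline\Omega$ with $\sigma(B_r(x))\le Cr^{d-1}$ for all balls. We set $\nu=\sigma\otimes dt$ and $U=L_2(\nu)$.

(iii) $\alpha\ge0$ and $y_d\in L_4(Q)$ are fixed.

(iv) The bound $\underline y$ is *admissible*, i.e., $\underline y\in C(Q)$ and $\underline y(\cdot,0)<0$ on $\overline\Omega$.

The letters $c,C$ denote positive constants that may change from line to line. The Neumann heat kernel $G_t(x,\xi)$ is continuous for $t>0$ and $x,\xi\in\overline\Omega$, and it has unit mass. It satisfies (cf. [7, 10])

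$$
c\,t^{-d/2}e^{-C|x-\xi|^2/t}\le G_t(x,\xi)\le C\,t^{-d/2}e^{-c|x-\xi|^2/t},\qquad 0<t\le T. \tag{2}
$$

We put $G_t=0$ for $t\le0$. For $z=(x,t)$ and $\zeta=(\xi,s)$ we write

$$
G(z,\zeta)=G_{t-s}(x,\xi),\qquad \varrho(z,\zeta)=|x-\xi|+|t-s|^{1/2},
$$

and we denote the open balls of the metric $\varrho$ in $Q$ by $P_r(z)$. Then $G\le C\varrho^{-d}$, and $G$ is continuous off the diagonal. The control to state mapping and its adjoint are

$$
Su(z)=\int G(z,\zeta)u(\zeta)\,d\nu(\zeta),\qquad S^*m(\zeta)=\int G(z,\zeta)\,dm(z).
$$

In $S^*$, functions are read as densities with respect to Lebesgue measure.

**Lemma 2.2.** *The operators $S:U\to L_4(Q)$, $S:L_\infty(\nu)\to C(Q)$ and $S^*:L_4(Q)\to L_\infty(\nu)$ are continuous.*

*Proof.* We have $\nu(P_r)\le Cr^{d+1}$, $|P_r|\le Cr^{d+2}$ and $d\le3$. Hence

$$
\sup_z\int G(z,\zeta)^{5/4}d\nu(\zeta)<\infty,\qquad \sup_\zeta\int_Q G(z,\zeta)^{3/2}dz<\infty .
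$$

The Cauchy–Schwarz inequality gives $(S|u|)^2\le C\int G^{3/4}u^2d\nu$, and Minkowski's inequality in $L_2(Q)$ yields the first assertion. The second follows from the first bound and Vitali's theorem. The third follows from the second bound and Hölder's inequality. □

The function $S1$ is continuous, and positive for $t>0$. So a large constant control is a Slater point, and (1) has a unique minimizer $u_*$, with state $y_*$. The assumptions of [12] hold with $A=\mathrm{id}$, $B=S$, $Y=R=L_2(Q)$, $U_\infty=L_\infty(\nu)$ and $Y_\infty=R_\infty=C(Q)$.

For $v\ge0$ the function $Sv:Q\to[0,\infty]$ is defined everywhere, and it is lower semi-continuous by Fatou's lemma. The next lemma shows that its point values are determined by its equivalence class.

**Lemma 2.3.** *Let $0\le v_1,v_2\in U$ and $g\in C(Q)$. If $Sv_1\ge Sv_2+g$ almost everywhere, then this holds at every point with $t>0$.*

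*Proof.* For $\varepsilon<t$ apply the positive functional

$$
f\mapsto\frac1\varepsilon\int_0^\varepsilon\!\int_\Omega G_h(x,x')f(x',t-h)\,dx'\,dh .
$$

For $f=g$ its value tends to $g(x,t)$ as $\varepsilon\to0$. For $f=Sv_i$ the inner integral equals $\int_{\{s<t-h\}}G(z,\zeta)v_i\,d\nu$ by the semigroup property. This increases to $Sv_i(z)$ as $h\downarrow0$. □

In particular, if $Sv+g$ with $v\geq 0$ is essentially bounded, then it is bounded. If it has a continuous representative, then it is itself continuous for $t>0$.

We now describe the multipliers. Our sign convention is opposite to that of [12]. Define

$$
K(z,z')=\int G(z,\zeta)G(z',\zeta)\,d\nu(\zeta),\qquad Km=SS^*m=\int K(\cdot,z')\,dm(z').
$$

By Vitali's theorem $K$ is continuous off the diagonal. Let $m\ge0$ be a finite measure on $Q$ with $\|S^*m\|_U^2=\int Km\,dm<\infty$, and let $u_m\in U$ be the unique solution of

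$$
\nabla j(u)=u+\alpha S^*(Su-y_d)=S^*m .
$$

By Lemma 2.2 its state has the form

$$
y_m=Km+f_m,\qquad f_m\in C(Q). \tag{3}
$$

We call $m$ a *multiplier* for $\underline y$ if $y_m\ge\underline y$ on $Q$ and $y_m=\underline y$ on $\operatorname{supp}m$.

**Proposition 2.4.**

*(i) Every admissible bound has a multiplier, and $u_*=u_m$ for each multiplier $m$.*

*(ii) A finite measure $m\ge0$ is a multiplier for some admissible bound if and only if $\operatorname{supp}m\subset\{t>0\}$ and the restriction of $Km$ to $\operatorname{supp}m$ is finite and continuous.*

*Proof.* (i): Existence is a pointwise form of [12, Theorem 5.3], and we include a direct proof. The function $\phi(g)=\inf\{j(u):Su\ge\underline y+g\text{ a.e.}\}$ on $C(Q)$ is convex and nondecreasing. By the Slater condition it is bounded near $0$. It therefore has a subgradient $m\ge0$ at $0$ (cf. [9, Chapter I]). For $v\in L_\infty(\nu)$ and $\varepsilon\in\mathbb R$ we get

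$$
j(u_*+\varepsilon v)\ge\phi(\varepsilon Sv)\ge j(u_*)+\varepsilon\int Sv\,dm .
$$

Thus $S^*m=\nabla j(u_*)\in U$ and $u_*=u_m$. Lemma 2.3 gives $y_m\ge\underline y$ on $Q$. Every continuous $g\le y_m-\underline y$ satisfies $\int g\,dm\le\phi(g)-\phi(0)\le0$. Since $y_m-\underline y$ is lower semi-continuous, it must vanish on $\operatorname{supp}m$.

Now let $m$ be any multiplier and let $u$ be feasible. Then $\int S|u|\,dm=\langle|u|,S^*m\rangle<\infty$. Lemma 2.3, applied to $u^+$ and $u^-$, shows that $Su\ge\underline y$ holds $m$-almost everywhere. Hence

$$
\langle\nabla j(u_m),u-u_m\rangle=\int(Su-\underline y)\,dm\ge0,
$$

and $u_m$ is optimal.

(ii): Necessity follows from (3) and from $y_m=0>\underline y$ at $t=0$. Conversely, the conditions imply $\int Km\,dm<\infty$. Let $h=y_m$ for $t>0$ and $h=-1$ for $t=0$. Let $g=y_m$ on $\operatorname{supp}m$ and $g=\min h$ elsewhere. Then $g$ is upper semi-continuous, $\min\{h,\max g\}$ is lower semi-continuous, and the first function lies below the second. On a metric space a continuous function can be inserted between two such functions (Hahn's theorem, cf. [13]). It is an admissible bound with multiplier $m$. □

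**Remark 2.5.** Lemmas 2.2 and 2.3 and Proposition 2.4(i) remain valid, with the same proofs, if $\nu$ is restricted to a Borel subset of $Q$ and a Slater point exists. We need this only for the time dependent control region in Section 6.

## 3 Estimates for the Kernel

We estimate $K$ in terms of two functions that depend only on $\sigma$:

$$
H(x,r)=\frac1{r^d}\int_0^r\frac{\sigma(B_s(x))}{s^{d-1}}\,ds\quad(r>0),\qquad
E(x,r)=\int\frac{d\sigma(\xi)}{(r+|x-\xi|)^{2d-2}}\quad(r\ge0).
$$

For $x,x'\in\overline\Omega$ and $r$ in a bounded interval, the definitions and Assumption 2.1(ii) give

$$
H(x,r)\le Cr^{1-d},\qquad c\le E(x,r)\le C\int_r^\infty\sigma(B_s(x))s^{1-2d}ds\le Cr^{1-d}, \tag{4}
$$

$$
E(x,r/2)\le CE(x,r),\qquad E(x,r)\le CE(x',r)\ \text{ if }|x-x'|\le r. \tag{5}
$$

**Lemma 3.1.** *For $z=(x,t)\in Q$ and $r>0$ we have*

$$
\int(r+\varrho(z,\zeta))^{-2d}d\nu(\zeta)\le CE(x,r), \tag{6}
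$$

$$
\int_{P_{r/2}(z)}G(z,\zeta)\,d\nu(\zeta)\le Cr^dH(x,r), \tag{7}
$$

$$
\int_{B_r(x)\times(t-r^2,t)}G(z,\zeta)\,d\nu(\zeta)\ge cr^dH(x,r)\qquad\text{if } r^2\le t. \tag{8}
$$

*Inequality (6) also holds for $r=0$.*

*Proof.* Integration in time gives (6). On $P_{r/2}(z)$ we have $G\le C\int_{\varrho(z,\zeta)}^rs^{-d-1}ds$. Together with $\nu(P_s(z))\le2s^2\sigma(B_s(x))$ this yields (7). By (2) the integral in (8) is at least $c\int_0^{r^2}\tau^{-d/2}\sigma(B_{\sqrt\tau}(x))\,d\tau=2cr^dH(x,r)$. □

**Lemma 3.2.** *Let $z=(x,t)$, $z'=(x',t')$ and $r=\varrho(z,z')$. Then*

$$
K(z,z')\le C\big(E(x,r)+H(x,r)+H(x',r)\big)\qquad\text{if } r>0, \tag{9}
$$

$$
K(z,z')\ge c(t_0)\,E(x,r)\qquad\text{if } t,t'\ge t_0>0. \tag{10}
$$

*Proof.* On $P_{r/2}(z)$ we have $G(z',\cdot)\le Cr^{-d}$. By (7) this set contributes at most $CH(x,r)$ to $K(z,z')$. Likewise $P_{r/2}(z')$ contributes at most $CH(x',r)$. Elsewhere both $\varrho(z,\zeta)$ and $\varrho(z',\zeta)$ are at least $(r+\varrho(z,\zeta))/5$, and (6) applies.

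For (10) write

$$
K(z,z')=\int\!\!\int_0^{\min\{t,t'\}}G_{s+a}(x,\xi)\,G_{s+a'}(x',\xi)\,ds\,d\sigma(\xi),\qquad a,a'\in[0,r^2].
$$

Put $R=r+|x-\xi|$, so that $|x-\xi|,|x'-\xi|\le R$. As $R$ is bounded, there is $\lambda=\lambda(t_0)>0$ with $2\lambda R^2\le t_0$. For $\lambda R^2<s<2\lambda R^2$ the integrand is at least $cR^{-2d}$ by (2). Hence the inner integral is at least $cR^{2-2d}$. □

Let $F\subset Q\cap\{t>0\}$ be compact and non-empty, and let $\hat z\in F$ denote a point nearest to $z$. For $z'\in F$ we have $\varrho(\hat z,z')\le2\varrho(z,z')$. Thus (5) and (10) imply

$$
E(x,\varrho(z,z'))\le CE(x',\varrho(\hat z,z'))\le C_F\,K(\hat z,z')\qquad\forall\,z\in Q,\ z'\in F. \tag{11}
$$

## 4 Sharp Integrability of Optimal States

For Neumann control in three dimensions, $L_2$ controls yield states in $L_q(Q)$ for $q<5$ (cf. e.g. [4, Lemma 2.6]). This fails for $q>5$ on every control region of positive surface measure. Indeed, near a density point the controls $r^{-2}\chi_{P_r}$ are bounded in $U$, while their states exceed $c/r$ on a set of measure $cr^5$. Optimality raises the threshold to exactly $8$.

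**Theorem 4.1.** *Let $d=3$ and let Assumption 2.1 hold. Then $y_*\in L_8(Q)$. For every $q>8$ there is a problem of this class, with Neumann control on a relatively open set and a Hölder continuous bound, for which $y_*\notin L_q(Q)$.*

*Proof.* The second assertion follows from Theorem 6.1(iii) below with small $\gamma$.

For the first, let $m$ be a multiplier. By (3) we have to show $Km\in L_8(Q)$, and we may assume $m\ne0$. Constants may depend on $m$. By Proposition 2.4, $F=\operatorname{supp}m$ lies in some set $\{t\ge t_0\}$ with $t_0>0$, and $Km\le C$ on $F$.

Let $r$ run through the numbers $2^{-k}\le\min\{1,\sqrt{t_0}\}$, and put

$$
e_r(z)=r^{-4}\,m(P_{3r}(z))\,\sigma(B_{3r}(x)).
$$

Summing a geometric series under the integrals and using (11), we obtain

$$
\sum_re_r(z)\le C\int E(x,\varrho(z,z'))\,dm(z')\le CKm(\hat z)\le C\qquad\forall\,z\in Q. \tag{12}
$$

Since $H(x,s)\le8H(x,r)$ for $r/2\le s\le r$, it follows from (4), (9) and (12) that

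$$
Km\le C+C\sum_rV_r+C\sum_rW_r,
$$

where

$$
V_r(z)=m(P_r(z))\,H(x,r),\qquad W_r(z)=\int_{P_r(z)}H(x',r)\,dm(z').
$$

*The terms $W_r$.* Let $m'$ be the restriction of $m$ to $P_r(z)$. Then $\|S^*m'\|_U^2=\int Km'\,dm'\le Cm(P_r(z))$. By (8), the Cauchy–Schwarz inequality and (12),

$$
r^3W_r(z)\le C\int_{P_{3r}(z)}S^*m'\,d\nu\le C\big(r^2\sigma(B_{3r}(x))\,m(P_r(z))\big)^{1/2}\le Cr^3 .
$$

Moreover, $\int_QW_r\,dz\le Cr^5r^{-2}$ by (4) and Fubini's theorem. Hence $\|W_r\|_{L_8}\le Cr^{3/8}$, which is summable.

*The terms $V_r$.* For $s\le r$ we have $\sigma(B_s(x))\le\min\{Cs^2,\sigma(B_r(x))\}$. This gives $H(x,r)\le Cr^{-3}\sigma(B_r(x))^{1/2}$, and so

$$
V_r\le Cr^{-1}\big(m(Q)\,e_r\big)^{1/2}\le C/r. \tag{13}
$$

Next fix $x'$ and put $b=\sigma(B_{2r}(x'))$. For $s\le r$ the function $x\mapsto\sigma(B_s(x))$ on $B_r(x')$ is bounded by $C\min\{s^2,b\}$, and its integral is at most $Cbs^3$. Minkowski's inequality yields

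$$
\|H(\cdot,r)\|_{L_5(B_r(x'))}\le Cr^{-3}\int_0^\infty\min\{s^2,b\}^{4/5}(bs^3)^{1/5}s^{-2}ds=Cr^{-3}b^{4/5}.
$$

Write one of the five factors $m(P_r(z))$ in $V_r^5$ as an integral and use Fubini's theorem:

$$
\int_QV_r^5\,dz\le C\int m(P_{2r}(z'))^4\,r^2\,r^{-15}\,\sigma(B_{2r}(x'))^4\,dm(z')\le Cr^3\int e_r^4\,dm .
$$

By (12) the function $N=\sum_rr^{-3}V_r^5$ is therefore integrable. Together with (13) we have

$$
V_r\le\min\{C/r,\ N^{1/5}r^{3/5}\}.
$$

Splitting the sum at $r=N^{-1/8}$ gives $\sum_rV_r\le CN^{1/8}\in L_8(Q)$. □

## 5 A Criterion for Unbounded Optimal States

We now identify the control regions that admit an unbounded optimal state.

**Theorem 5.1.** *Under Assumption 2.1(i)–(iii) the following are equivalent.*

*(i) There is $C$ such that*

$$
H(x,r)\le CE(x,r)\qquad\forall\,x\in\overline\Omega,\ 0<r\le1. \tag{14}
$$

*(ii) $y_*\in C(Q)$ for every admissible bound.*

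*(iii) $y_*\in L_\infty(Q)$ for every admissible bound.*

*Proof.* Clearly (ii) implies (iii).

(iii)⇒(i): Suppose that (14) fails. By (4) the quotient $H/E$ is bounded as long as $r$ stays away from $0$. So there are $x_j$ and $r_j$, $j\ge1$, with

$$
r_j^2\le2^{-j-2}T,\qquad H(x_j,r_j)\ge8^jE_j,\qquad E_j:=E(x_j,r_j).
$$

Put $t_j=(1-2^{-j})T$ and $z_j=(x_j,t_j-r_j^2)$. Let $\lambda_j$ be the normalized Lebesgue measure on

$$
Z_j=(\overline B_{r_j}(x_j)\cap\overline\Omega)\times[t_j,t_j+r_j^2].
$$

Since $G_t$ has unit mass and $|Z_j|\ge cr_j^{d+2}$, we have $S^*\lambda_j\le Cr_j^{-d}$. Combined with $G\le C\varrho^{-d}$ this gives $S^*\lambda_j\le C(r_j+\varrho(z_j,\cdot))^{-d}$. Hence $\int K\lambda_j\,d\lambda_j\le C_0E_j$ by (6). The compact set

$$
F_j=\{z\in Z_j:K\lambda_j(z)\le2C_0E_j\}
$$

thus satisfies $\lambda_j(F_j)\ge1/2$.

Let $m_j=E_j^{-1}\lambda_j|_{F_j}$. These measures have bounded mass by (4). The function $Km_j$ is continuous by Lemma 2.2, and $Km_j\le2C_0$ on $F_j$. On $B_{r_j}(x_j)\times(t_j-2r_j^2,t_j-r_j^2)$ we have $S^*m_j\ge cr_j^{-d}/E_j$ by (2). So (8) yields

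$$
Km_j(z_j)\ge cH(x_j,r_j)/E_j\ge c\,8^j .
$$

The set $F=\bigcup_jF_j\cup(\overline\Omega\times\{T\})$ is compact. Points of $F\setminus F_j$ differ in time from points of $F_j$ by at least $2^{-j-2}T$. Since $K\le C\varrho^{1-d}$ by (4) and (9), we conclude that $Km_j\le C2^j$ on $F$.

Now let $m=\sum_j4^{-j}m_j$. The series for $Km$ converges uniformly on $F$. By Proposition 2.4(ii), $m$ is a multiplier for some admissible bound. However, $Km(z_j)\ge c2^j$. By (3) and Lemma 2.3 the optimal state is not essentially bounded.

(i)⇒(ii): Let $m\ne0$ be a multiplier with support $F$. Outside $F$ the function $Km$ is continuous, so fix $z_0=(x_0,t_0)\in F$. By (4), inequality (14) extends to any bounded range of $r$. Then (9) and (11) give

$$
K(z,z')\le CK(\hat z,z')\qquad\forall\,z\in Q,\ z'\in F. \tag{15}
$$

Assume first that $m(\{z_0\})=0$, and let $m_\varepsilon$ be the restriction of $m$ to $P_\varepsilon(z_0)$. Both $Km|_F$ and $K(m-m_\varepsilon)$ are continuous at $z_0$, hence so is $Km_\varepsilon|_F$. Since $\hat z\to z_0$ as $z\to z_0$, (15) shows

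$$
\limsup_{z\to z_0}|Km(z)-Km(z_0)|\le CKm_\varepsilon(z_0).
$$

The right hand side tends to $0$ with $\varepsilon$ by dominated convergence.

If $m(\{z_0\})>0$, it suffices to show that $K(\cdot,z_0)$ is continuous at $z_0$. We can then subtract the atom and argue as before with the same set $F$. Here $K(z_0,z_0)<\infty$, so $E(x_0,0)<\infty$ by (10). Consequently

$$
\eta(r):=r^{2-2d}\sigma(B_{2r}(x_0))\to0\qquad(r\to0).
$$

Let $r=\varrho(z,z_0)$ be small and $0<\varepsilon<1$. We split the integral defining $H$ at $\varepsilon r$ and apply (14):

$$
H(x,r)\le C\varepsilon^dE(x,\varepsilon r)+\varepsilon^{1-d}\eta(r)\le C\varepsilon^dE(x_0,0)+C\varepsilon^{1-d}\eta(r).
$$

In the last step the integral defining $E$ was split into $B_{2r}(x_0)$ and its complement. As $\varepsilon$ is arbitrary, $H(x,r)\to0$ for $z\to z_0$. By (7) the contribution of $P_{r/2}(z)$ to $K(z,z_0)$ tends to $0$. Outside this set the integrand is at most $C\varrho(z_0,\zeta)^{-2d}$, which is integrable by (6). Dominated convergence gives $K(z,z_0)\to K(z_0,z_0)$. □

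Condition (14) holds if $\sigma(B_r(x))$ is comparable to $r^n$ for $x\in\operatorname{supp}\sigma$ and $r\le1$, where $n\in\{d-1,d\}$. In that case either $H(x,r)=0$, or $H(x,r)\le Cr^{n+2-2d}\le CE(x,r)$. This covers control on Lipschitz subdomains of $\Gamma$ or $\Omega$. The condition also holds for distributed control on any measurable set in two dimensions, where $H$ is bounded. In the three remaining combinations of dimension and type of control it can fail.

**Corollary 5.2.** *For each of the following control regions there is an admissible bound with $y_*\notin L_\infty(Q)$. Here $k>1$ and $a>0$ are arbitrary.*

*(i) $d=3$, and $\omega=\{0<\xi_1<a,\ |\xi_2|<\xi_1^k,\ \xi_3=0\}$ lies in a flat part of $\Gamma$.*

*(ii) $d=3$, and $\omega=\{0<\xi_1<a,\ |(\xi_2,\xi_3)|<\xi_1^k\}\subset\Omega$.*

*(iii) $d=2$, and $\omega\subset\Gamma$ consists of arcs of length $4^{-j}$ centered at arc length $2^{-j}$, for all large $j$.*

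*Proof.* Let $n=2,3,1$, respectively. Then $n<2d-2$ and $\sigma(B_s)\le Cs^n$. In (i) and (ii) take $R_j\to0$, $x_j=(2R_j,0,0)$ and $a_j=R_j^k$. In (iii) let $x_j$ be the center of the $j$-th arc, $a_j=4^{-j}$ and $R_j=2^{-j-3}$.

In each case $R_j/a_j\to\infty$, and $\sigma(B_s(x_j))$ is comparable to $a_j^n(s/a_j)^{d-2}$ for $a_j\le s\le R_j$. For fixed $\Lambda>1$ and large $j$ we obtain, using (4),

$$
H(x_j,\Lambda a_j)\ge c\,a_j^{n+2-2d}\Lambda^{-d}\log\Lambda,\qquad
E(x_j,\Lambda a_j)\le Ca_j^{n+2-2d}\Lambda^{-d}+CR_j^{n+2-2d}.
$$

Letting $j\to\infty$ shows $\sup H/E\ge c\log\Lambda$. As $\Lambda$ is arbitrary, (14) fails. □

## 6 Boundary Control with a Polynomial Bound

The bounds of the last section are merely continuous. We now show that smoothness of the bound does not remove the effect.

Let $d=3$ and $\alpha=0$, and let $\Omega$ have a flat boundary piece:

$$
\Omega\cap B_{R_0}(0)=\{x\in B_{R_0}(0):x_3>0\}.
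$$

Fix $j_0$ with $2^{-j_0}\le\min\{1/100,R_0/4,\sqrt T\}$. For $0<\gamma\le1$ and $j\ge j_0$ put

$$
r_j=2^{-j},\qquad a_j=r_j^{2+\gamma},\qquad I_j=\big(\tfrac15r_j^2,\tfrac29r_j^2\big).
$$

Let $\omega_j\subset\Gamma$ be the union of the four open discs of radius $a_j$ with centers $(\pm r_j,0,0)$ and $(0,\pm r_j,0)$. We consider Neumann control on $\bigcup_j\omega_j$ in two variants:

- In the *permanent* case all discs act at all times.
- In the *switched* case $\omega_j$ acts only while $T-t\in I_j$ (cf. Remark 2.5).

We write $z_0=(0,T)$, $\tau=T-t$ and $\theta=(|x|^2+\tau)^{1/2}$. The candidate for the minimizer is $u=S^*\delta_{z_0}=G(z_0,\cdot)$. Its state is $y=\sum_jy_j$, where

$$
y_j(x,t)=\int_{\omega_j}\int_{J_j}G_{s-\tau}(x,\xi)\,G_s(0,\xi)\,ds\,d\xi .
$$

Here $J_j=(0,T)$ in the permanent case and $J_j=I_j$ in the switched case. Each $y_j$ is nonnegative, and it is continuous by Lemma 2.2. Since $|\omega_j|=4\pi r_j^{4+2\gamma}$, (2) gives

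$$
y_j(z_0)\le Cr_j^{2\gamma}. \tag{16}
$$

In particular, $\|u\|_U^2=y(z_0)<\infty$.

We have to fit a smooth function below $y$ that touches it at $z_0$. The symmetry of the discs and the position of the intervals $I_j$ provide the necessary signs in the Taylor expansion.

**Lemma 6.1.** *There are vectors $v_j$ with $|v_j|\le Cr_j^2$ such that for $\theta\le r_j/5$*

$$
y_j(z)-y_j(z_0)-v_j\cdot x\ \ge\ r_j^{2\gamma-2}(\kappa\theta^2-Cx_3^2)-Cr_j^{2\gamma-3}\theta^3-Cr_j\theta^2. \tag{17}
$$

*Here $\kappa=0$ in the permanent case and $\kappa>0$ in the switched case. The constants $C$ and $\kappa$ do not depend on $j$ or $\gamma$.*

*Proof.* Let $g_s(x)=(4\pi s)^{-3/2}e^{-|x|^2/4s}$ for $s>0$, and $g_s=0$ for $s\le0$. For $\xi\in\omega_j$ write

$$
G_s(x,\xi)=2g_s(x-\xi)+w_s(x,\xi).
$$

After even reflection in $x_3$, the function $w$ solves the heat equation in $B_{R_0}\times(-\infty,T]$ and vanishes for $s\le0$. By (2) it is bounded for $|x|=R_0$. The maximum principle and interior estimates show that each of its derivatives in $(x,s)$ is bounded for $|x|\le R_0/2$, uniformly in $\xi$.

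Split the inner integral in $y_j$ as $\Phi+\Psi$, with

$$
\Phi(x,\tau;\xi)=4\int_Jg_{s-\tau}(x-\xi)\,g_s(\xi)\,ds .
$$

Here $J=(0,\infty)$ in the permanent case and $J=I_j$ in the switched case. Note that $0.99\,r_j\le|\xi|\le1.01\,r_j$. Let $D$ be a derivative in $(x,\tau)$ of order $l$, where $\partial_\tau$ counts twice. For $\theta\le r_j/5$, homogeneity gives

$$
|Dg_{s-\tau}(x-\xi)|\le C(r_j+\sqrt s)^{-3-l}.
$$

The remainder $\Psi$ consists of the integrals of $2g_{s-\tau}(x-\xi)w_s(0,\xi)$ and $w_{s-\tau}(x,\xi)G_s(0,\xi)$ over $J_j$. In the permanent case the part $s>T$ of $\Phi$ is also subtracted. Therefore

$$
|D\Phi|\le Cr_j^{-4-l},\qquad|D\Psi|\le Cr_j^{-1-l}.
$$

Put $v_j=\int_{\omega_j}\nabla_x\Psi(0,0;\xi)\,d\xi$. Then $|v_j|\le Cr_j^2$, and $\Psi$ contributes $v_j\cdot x+O(r_j\theta^2)$ to $y_j(z)-y_j(z_0)$. Replacing $\Phi$ by its Taylor polynomial of parabolic degree two causes an error $O(r_j^{2\gamma-3}\theta^3)$ in $y_j$.

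With $\eta=|\xi|^2/4s$, the corresponding Taylor polynomial of $g_{s-\tau}(x-\xi)$ is

$$
g_s(\xi)\Big[1+\frac{x\cdot\xi}{2s}-\frac{|x|^2}{4s}+\frac{(x\cdot\xi)^2}{8s^2}+\frac\tau s\Big(\frac32-\eta\Big)\Big].
$$

The set $\omega_j$ is invariant under rotation by a right angle. Averaging over these rotations removes $x\cdot\xi$ and turns $(x\cdot\xi)^2$ into $\frac12(x_1^2+x_2^2)|\xi|^2$. We substitute $\eta$ for $s$. The nonconstant part of the averaged Taylor polynomial of $\Phi$ becomes

$$
\frac4{\pi^3|\xi|^6}\int\Big[\frac{\eta-1}4(x_1^2+x_2^2)+\Big(\frac32-\eta\Big)\tau-\frac{x_3^2}4\Big]\eta^2e^{-2\eta}\,d\eta .
$$

In the permanent case $\eta$ ranges over $(0,\infty)$, and its mean with respect to the weight $\eta^2e^{-2\eta}$ is $3/2$. So the coefficient of $\tau$ vanishes, and that of $x_1^2+x_2^2$ is positive.

In the switched case $\eta$ ranges over a subinterval of $(1.1,1.3)$ of length at least $0.1$. So both coefficients are at least $cr_j^{-6}$.

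In both cases integration over $\omega_j$ gives (17). □

**Theorem 6.1.** *In each of the three cases below there are an affine function $\ell$ and $L>0$ such that*

$$
\underline y(x,t)=\ell(x)-L\,(|x|^2+T-t)^\beta
$$

*is admissible, problem (1) has a Slater point, and its only multiplier is $\delta_{z_0}$.*

*(i) In the permanent case with $\gamma=1$ and $\beta=1$, the optimal state has no continuous representative.*

*(ii) In the switched case with $\gamma<1$ sufficiently close to $1$ and $\beta=1$, the optimal state is not essentially bounded.*

*(iii) In the permanent case with $0<\gamma<1$ and $\beta=\gamma$, we have $y_*\notin L_q(Q)$ for $q=(8+3\gamma)/(1-\gamma)$.*

*In all cases $u_*\notin L_p$ for $p=2+2\gamma/3$.*

*Proof. Construction of the bound.* Let $0<\theta\le r_{j_0}/5$, so that $x_3\ge0$. For $r_j\ge5\theta$ we use (17). For $r_j<5\theta$ the left hand side of (17) is at least $-Cr_j^{2\gamma}$, by (16) and $y_j\ge0$. With $v=\sum_jv_j$, summation yields

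$$
y(z)-y(z_0)-v\cdot x\ge\Lambda(\theta)(\kappa\theta^2-Cx_3^2)-\frac{C_1}\gamma\theta^{2\gamma},\qquad
\Lambda(\theta)=\sum_{r_j\ge5\theta}r_j^{2\gamma-2}, \tag{18}
$$

where $C_1$ does not depend on $\gamma$.

In case (iii) we have $\Lambda(\theta)\le C_\gamma\theta^{2\gamma-2}$. So the right hand side of (18) is at least $-C_\gamma\theta^{2\gamma}$.

If $\gamma\ge1/2$, then $\Lambda(\theta)\le C/\theta$, and hence $\Lambda(\theta)x_3^2\le Cx_3$. In case (i) the right hand side of (18) is thus at least $-Cx_3-C_1\theta^2$.

In case (ii) we use that the smallest $r_j\ge5\theta$ is less than $10\theta$. This gives

$$
\liminf_{\theta\to0}\ \theta^{2-2\gamma}\Lambda(\theta)\ge\frac{10^{2\gamma-2}}{1-2^{2\gamma-2}} .
$$

This number tends to infinity as $\gamma\uparrow1$. Let $\gamma>1/2$ be so close to $1$ that it exceeds $2C_1/\kappa$. For small $\theta$ the term $\kappa\Lambda(\theta)\theta^2$ then absorbs the last term in (18), and the right hand side is at least $-Cx_3$.

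In every case we have found an affine function $\ell$ with

$$
\ell(0)=y(z_0),\qquad y\ge\ell-C\theta^{2\beta}\ \text{ near } z_0 .
$$

Since $y\ge0$, a large $L$ gives $\underline y<y$ on $Q\setminus\{z_0\}$, with equality at $z_0$. In particular $\underline y(\cdot,0)<0$.

*Optimality.* The function $2y-\underline y$ is lower semi-continuous and positive on the compact set $Q$. Hence $2u$ is a Slater point. By construction $\delta_{z_0}$ is a multiplier, so $u_*=u$ and $y_*=y$ by Proposition 2.4(i). Any multiplier $m$ is supported in $\{z_0\}$ and satisfies $S^*m=u\neq0$. Thus $m=\delta_{z_0}$.

*Lower bounds.* By (2) we have $u\ge cr_j^{-3}$ for $\xi\in\omega_j$ and $T-t\in I_j$. These sets are disjoint and have measure at least $cr_j^{6+2\gamma}$. This proves the assertion on $u_*$.

Next let

$$
Z_j=\big\{(x,t)\in Q:\ |x-(r_j,0,0)|<a_j,\ \ 0.2\,r_j^2<\tau<0.21\,r_j^2\big\}.
$$

These sets are disjoint, and $|Z_j|\ge cr_j^{8+3\gamma}$. For $z\in Z_j$ restrict the integral defining $y_j$ to the disc around $(r_j,0,0)$ and to $\tau+a_j^2<s<\tau+2a_j^2$. Such $s$ belong to $I_j$, and (2) gives

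$$
y_j(z)\ge c\,a_j^4\,a_j^{-3}\,r_j^{-3}=c\,r_j^{\gamma-1}\qquad\forall\,z\in Z_j .
$$

If $\gamma<1$ and $q=(8+3\gamma)/(1-\gamma)$, then $\int_{Z_j}y^q\,dz\ge c$ for every $j$. This proves (ii) and (iii).

If $\gamma=1$, choose $z_j\in Z_j$, so that $z_j\to z_0$. For each $N$, continuity of the $y_i$ implies

$$
\liminf_{j\to\infty}y(z_j)\ge\sum_{i\le N}y_i(z_0)+c .
$$

Hence $\liminf_jy(z_j)\ge y(z_0)+c$, and $y$ is discontinuous at $z_0$. By Lemma 2.3 it has no continuous representative. □

## 7 Conclusion and Outlook

Under the assumptions of [12] the optimal state need not be continuous or bounded, even for the heat equation in three dimensions with one polynomial bound. The extension of the multiplier to $\tilde Y$ is then needed in the complementarity condition itself. In Theorem 6.1(ii) this condition applies a Dirac measure to a function that is unbounded in every neighborhood of its support. For time independent control regions, Theorems 4.1 and 5.1 show how much regularity optimality does provide.

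The examples also limit the analysis of algorithms. In none of them can continuous approximations converge to $y_*$ in $L_\infty$, which confirms an expectation stated in [12, Section 7]. In the unbounded examples no sequence that converges to $y_*$ in $L_1$ is bounded in $L_\infty$. Moreover, in all examples box constraints on the control change the minimizer, however wide they are chosen.

Several questions remain. We do not know whether a smooth bound and a time independent control region together can give an unbounded optimal state in three dimensions. For such regions Theorem 6.1 gives a discontinuity with a polynomial bound, and unboundedness with bounds of any Hölder exponent below one. We have also not determined the sharp integrability in two dimensions. Finally, our construction does not carry over to the elliptic example in [12, Section 6], because the counterpart of $H$ there, $r^{-1}\int_{B_r(x)}|x-\xi|^{-1}d\sigma(\xi)$, is bounded.
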